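# GENERIC SMOOTHNESS AND GRADIENT FORMULAE FOR INTEGRALS OVER SETS GIVEN BY INCLUSION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

We study the integral of a smooth, compactly supported density in $m$ variables over the set $\{y: f(x,y)\in B\}$, as a function of $n$ parameters $x$. The scalar function $f$ is smooth and generic, it may have critical points, and $B$ is any Borel set. The order of smoothness of the integral is shown to be asymptotic to $m/D$ as $D\to\infty$, uniformly in $m$, where $\binom{m+D-1}{m}=n+m+1$. For each fixed $r$ this gives, up to a constant factor, the largest $n$ for which the integral is generically of class $C^r$. With the same precision we find the range of $n$ in which Uryas'ev's volume formula for the gradient holds, the range in which it has bounded variance, and the larger range in which some volume formula has bounded variance.

## 1. INTRODUCTION

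Consider a smooth function $f:R^n\times R^m\to R$ with $n\ge1$, a Borel set $B\subset R$, and the integral

$$F(x)=\int_{f(x,y)\in B}p(x,y)\,dy .\tag{1}$$

The probability functions of chance constrained programming have this form. We call $p$ *admissible* if it is smooth and its support in $y$ is bounded, locally uniformly in $x$.

Raik [16] wrote the gradient of (1) as a surface integral. Uryas'ev [19] obtained the volume formula

$$F_x(x)=\int_{f(x,y)\in B}W(x,y)\,dy,\qquad W=p_x-\operatorname{div}_y\big(p\,\|f_y\|^{-2}f_xf_y^T\big),\tag{2}$$

where the divergence is taken row by row. The weight $W$ does not depend on $B$, and a single sample of $y$ gives a stochastic quasi-gradient. The formula requires $f_y\ne0$. Later results use similar regularity conditions [12], convexity with a Slater point [20], or integrability assumptions on the weight [17].

Critical points cannot be perturbed away when $x$ varies. For every function close to $\|y\|^2-x_1$, a critical point crosses the boundary of $\{f\le0\}$ at some $x$. With more parameters, more degenerate critical points become unavoidable. We ask how smooth $F$ is in spite of them, and whether stochastic quasi-gradients remain available.

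Nondegenerate critical points are treated in [10]. In general the question is a form of Arnold's problem on the worst decay of oscillatory integrals in generic families. The classification of singularities answers it for small $n$ ([1], [7]), and Gressman [8] treats generic cubic phases. Estimates at single parameter values need not be uniform [21]. The stationary set method [2] is uniform, but gives no decay beyond order one. Counting the corank of the Hessian gives the order $(m-\sqrt{2n})/2$, which says nothing once $n\ge m^2/2$.

Call a property *generic* if it holds for an open dense set of $f$ in the Whitney topology. For noninteger $r$, let $C^r$ be the local Hölder class. Denote by $\alpha(m,n)$ the supremum of those $r$ for which, generically, $F\in C^r$ for all admissible $p$ and all $B$. Put

$$G_d(u)=\frac{u(u+1)\cdots(u+d-1)}{d!},\qquad M=n+m+1 ,$$

and define $D>2$ and $\kappa$ by

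$$G_m(D)=M,\qquad \kappa=\min\{m,\;2+D/m\}.$$

For integer $u$, $G_d(u)$ is the number of monomials of degree less than $u$ in $d$ variables. Our main result (Theorems 1 and 2) is that, for all $m$ and $n$,

$$\frac{m}{D+\kappa}\le\alpha(m,n)\le\frac{m}{\lfloor D\rfloor}.\tag{3}$$

Since $\kappa\le2+\sqrt D$, we get $\alpha(m,n)=(m/D)(1+O(D^{-1/2}))$ uniformly in $m$. If $D\le m$, then $D-1<m/\alpha\le D+3$.

Say that a property has *threshold* $\theta$ if, for large $m$, it is generic when $n\le c\,m^{-1/2}\theta^m$ and fails on a nonempty open set of $f$ when $n\ge C\,m^{-1/2}\theta^m$. Here $c,C>0$ do not depend on $m$, and failure means failure for some $p$ and $B$. Stirling's formula turns Theorems 1, 2, 3 and 5 into the following table.

| Property | Threshold |
|---|---|
| $F\in C^r$, for fixed $r>0$ | $(1+1/r)^{1+1/r}\,r^{1/r}$ |
| (2) holds, with $W$ integrable | $4$ |
| some volume formula has bounded variance | $(27/4)^{1/2}\approx2.598$ |
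| (2) has bounded variance | $(256/27)^{1/3}\approx2.117$ |

The constant factors are not determined. For bounded $D$, (3) fixes $\alpha$ only up to a constant factor.

## 2. THE ORDER OF SMOOTHNESS: LOWER BOUND

For $1\le d\le m$ define $D_d$ by $G_d(D_d)=M$, and put $s_d=d/D_d$ and $s_0=0$. We write $|E|$ for Lebesgue measure.

**THEOREM 1** *Let:*

1. *$0<r<m/(D+\kappa)$;*
2. *the function $p$ be admissible;*
3. *$B$ be a Borel set.*

*Then $F\in C^r$ for all $f$ in an open dense set that depends only on $m,n,r$. For some $N=N(m,n,r)$ and every smooth $f$, this set contains $f+Q$ for almost every polynomial $Q(y)$ of degree at most $N$.*

**PROOF** Besides curve selection, semialgebraic choice and triangulation [3], we use the following known facts.

(A) A semialgebraic family of compact sets, with finitely many marked subsets, is semialgebraically trivial over each piece of a finite partition of the parameter space (Hardt's theorem [3]). Suppose the sets lie in a fixed ball. Then their $k$-dimensional members have bounded $k$-volume. Their connected components form a semialgebraic family and are bounded in number, and two points of a component are joined in it by a path of bounded length [22]. Stokes' formula holds for semialgebraic chains [9].

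(B) Let $S$ be an open box. After shrinking $S$ and $\tau_0$, a semialgebraic function on $S\times(0,\tau_0)$ is a convergent Laurent series in a root of $\tau$, with coefficients analytic on $S$ [14].

(C) A semialgebraic subset of the unit ball of $R^d$ is a union of images of $(0,1)^d$ under maps whose derivatives up to order $k$ are bounded by 1. The number of maps depends only on $k$ and the complexity of the set (Yomdin–Gromov; see [4]).

(D) If $e^{-2s'\varphi}$ is locally integrable, $s<s'$, and plurisubharmonic functions $\varphi_j$ tend to $\varphi$ in $L^1_{loc}$, then the integrals of $e^{-2s\varphi_j}$ over a compact set are bounded for large $j$ [6].

(E) The log canonical threshold of an ideal $(g_i)$ is the supremum of those $s$ for which $(\sum|g_i|^2)^{-s}$ is locally integrable. A proper ideal of finite colength degenerates to a monomial ideal with the same colength and no larger threshold [5]. For the monomial ideal, the threshold equals $\sum w_i$ for some $w_i>0$ such that $\langle w,a\rangle\ge1$ for all its monomials $z^a$ [11].

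Fix an integer $N\ge M$. Let $\mathcal P^d$ be the space of complex polynomials of degree at most $N$ in $d$ variables, normed in $L^2$ of the standard Gaussian measure on $\mathbb C^d$. Call a subspace $L\subset\mathcal P^d$ *large* if its codimension is at most $M$, and put

$$\sigma_L(z)=\max\{|g(z)|:\ g\in L,\ \|g\|\le1\}.$$

The plan is as follows. For generic $f$, a large subspace is small on the nearly critical complex points (Lemma 4). This forces such points to be rare (Lemmas 1–3). Away from them, the high frequencies of (1) are negligible (Lemma 5).

**LEMMA 1** *If $w_1,\dots,w_d>0$ and $t>0$, then the number of $a\in\mathbb Z_{\ge0}^d$ with $\langle w,a\rangle<t$ is at least $G_d(td/\sum w_i)$.*

**PROOF** The case $d=1$ is clear. Let $d\ge2$, normalize $\sum w_i=d$, and let $\omega=w_d\in[1,d)$ be the largest weight. Group the points by the value of $a_d$ and apply induction. The resulting sum telescopes, provided that

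$$G_d(u)-G_d((u-\omega)_+)\le G_{d-1}\Big(\frac{(d-1)u}{d-\omega}\Big),\qquad u>0 .\tag{4}$$

For $u\le1$ this follows from $G_d(u)\le G_{d-1}(u)$.

Let $u>1$, and write $G=G_{d-1}(u)$ and $G'=G'_{d-1}(u)$. In $\omega$, the left side of (4) is concave and the right side is convex. Both equal $G$ at $\omega=1$, where their derivatives are $(G+(u-1)G')/d$ and $uG'/(d-1)$. The first is at most the second, because

$$G'/G=\sum_{i=0}^{d-2}\frac1{u+i}\ge\frac{d-1}{u+d-1}.$$

This proves (4). □

**LEMMA 2** *Let $1\le d\le m$ and $0<s<s_d$. Uniformly over large $L\subset\mathcal P^d$,*

$$|\{y\in R^d:\ \|y\|\le1,\ \sigma_L(y)\le\tau\}|\le C\tau^s .$$

**PROOF** Let $I$ be the ideal generated by $L$ in the local ring of a point of $\mathbb C^d$, and let $\mathfrak m$ be the maximal ideal. The colength of $I+\mathfrak m^{N+1}$ is at most $M\le N$. Hence $I+\mathfrak m^j=I+\mathfrak m^{j+1}$ for some $j\le N$. By Nakayama's lemma $\mathfrak m^j\subset I$, so $I$ has colength at most $M$.

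Suppose $I$ is proper and take $w$ from (E). Lemma 1 gives $M\ge G_d(d/\sum w_i)$, so the threshold of $I$ is at least $s_d$. This is the argument of [5], with Lemma 1 in place of a volume count.

Fix $s<s'<s_d$. The function $\log\sigma_L$ is plurisubharmonic and depends continuously on $L$ in $L^1_{loc}$. By (D) and the compactness of Grassmannians, the part of $\{\sigma_L\le\tau\}$ in a fixed complex ball has volume at most $C\tau^{2s'}$, uniformly in $L$.

Let $v$ be the measure of the real set in the lemma. We may assume that $\tau$ is small. By (C) there is a map $\phi$ into this set with $|\det\phi'(u_0)|\ge cv$ at some point $u_0$. Let $T$ be its Taylor polynomial of degree $k-1$ at $u_0$, and put $\delta=\tau^{1/k}$.

For $g\in L$ with $\|g\|\le1$, the polynomial $g\circ T$ is $O(\tau)$ on a real cube of side $\delta$ containing $u_0$. It is therefore $O(\tau)$ on the complex polydisc of radius $\delta$ about $u_0$. By subharmonicity, the integral of $|\det T'|^2$ over this polydisc is at least $cv^2\delta^{2d}$. By Bézout's theorem $T$ has bounded multiplicity. Thus $v^2\delta^{2d}\le C\tau^{2s'}$, and it remains to take $k$ large. □

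Let $L$ be large and let $v$ be a real unit vector. The polynomials of $L$ that are constant along $v$ form a large subspace $L_v$ of the polynomials on $v^\perp$. If $\pi_v$ is the projection along $v$, then

$$\sigma_{L_v}(\pi_vz)\le\sigma_L(z).\tag{5}$$

**LEMMA 3** *Let $L\subset\mathcal P^d$ be large and $0<\rho,\tau\le1$. Let $Y$ be the set of real $y$ with $\|y\|\le1$ that lie within distance $\rho$ of a complex point $z$ with $\sigma_L(z)\le\tau$. For every $\epsilon>0$, uniformly in $L$,*

$$|Y|\le C\sum_{l=0}^d\rho^{d-l}\tau^{s_l-\epsilon}.$$

**PROOF** We use induction, the case $d=0$ being trivial. Take an orthonormal basis of $L$. Lemma 2 bounds the measure of the points at which all basis elements have modulus at most $2\tau$.

At any other $y\in Y$, some basis element satisfies $|g(y)|>2\tau\ge2|g(z)|$. The polynomial $h\mapsto g(y+\rho h)/g(y)-1$ then vanishes at $0$ and has modulus at least $1/2$ somewhere in the complex unit ball.

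Fix a finite set of real unit vectors on which no nonzero homogeneous polynomial of degree at most $N$ vanishes identically. For one of these vectors $v$, the polynomial $t\mapsto g(y+\rho tv)/g(y)$ has a nonconstant term with coefficient of modulus at least $c$. Its constant term is 1, so it has a root with $|t|\le C$.

For given $g$ and $v$, such points $y$ occupy a set of length $O(\rho)$ on each line parallel to $v$. By (5), their projections lie in the set $Y$ defined by $L_v$. Fubini's theorem completes the induction. □

For $P$ in the space $\mathcal P_R$ of real polynomials in $\mathcal P^m$, put

$$E(P,\tau)=\{z\in\mathbb C^m:\ \|z\|\le1,\ \|\nabla P(z)\|\le\tau\}.$$

The next lemma combines the idea of Teissier's idealistic Bertini theorem [18] with Yomdin's treatment of near-critical values [22].

**LEMMA 4** *Let $\epsilon\in(0,1)$ be rational. There are a number $K$ and a closed semialgebraic set $Z\subset\mathcal P_R$ of codimension greater than $n+m$ with the following property. If $P$ ranges over a compact set disjoint from $Z$ and $\tau$ is small enough, then $E(P,\tau)$ is covered by $K$ sets $\{\sigma_L\le\tau^{1-\epsilon}\}$ with $L$ large.*

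**PROOF** Call a component of $E(P,\tau)$ *exceptional* if no single set $\{\sigma_L\le\tau^{1-\epsilon}\}$ with $L$ large contains it. Let $\mathcal B$ be the set of pairs $(P,\tau)$, $0<\tau\le1$, that have an exceptional component. By (A) it is semialgebraic. Put

$$Z=\{P:\ (P,0)\in\operatorname{cl}\mathcal B\}.$$

The number of components is bounded, so only the codimension of $Z$ needs proof.

Suppose $Z$ contains a smooth semialgebraic embedded box $\{P_0(u):u\in S\}$ of codimension $n+m$. By curve selection and semialgebraic choice, there is a semialgebraic map $P(u,\tau)$ such that $(P(u,\tau),\tau)\in\mathcal B$ for small $\tau$, and $P(u,\tau)\to P_0(u)$ as $\tau\to0$.

After shrinking $S$, (B) gives $\partial P/\partial u_i\to\partial P_0/\partial u_i$. For small $\tau$, the derivatives $\partial P/\partial u_i$ are therefore a uniformly well conditioned basis of a complex subspace $T(u,\tau)\subset\mathcal P^m$ of codimension $n+m$.

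Choose $z_0(u,\tau)$ semialgebraically in an exceptional component. The subspace $L=\{g\in T:\ g(z_0)=0\}$ is large. So we can choose $z(u,\tau)$ semialgebraically in the same component with

$$\sigma_L(z)>\tau^{1-\epsilon}.\tag{6}$$

Integrating $\nabla P$ along a path of bounded length in this component gives $P(z)-P(z_0)=O(\tau)$.

Shrink $S$ again and apply (B). Differentiation in $u$ does not lower the order of a series in $\tau$. Hence the $u$-derivatives of $z$ and $z_0$ are $O(1)$, and those of $P(z)-P(z_0)$ are $O(\tau)$. Since $\nabla P(z)$ and $\nabla P(z_0)$ are $O(\tau)$, the chain rule gives

$$\frac{\partial P}{\partial u_i}(z)-\frac{\partial P}{\partial u_i}(z_0)=O(\tau).$$

Thus $|g(z)-g(z_0)|\le C\tau\|g\|$ for all $g\in T$, and $\sigma_L(z)=O(\tau)$. This contradicts (6). □

The last lemma uses the contour deformation of the saddle point method [15]. It needs no upper bound on the coefficients of the phase.

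**LEMMA 5** *Let $P\in\mathcal P_R$ satisfy $\|\nabla P\|\ge A\ge1$ on the complex ball $\|z\|\le3$. Let $a$ be smooth and supported in the open real unit ball. For every $k$,*

$$\Big|\int e^{iP}a\,dy\Big|\le C(k,m,N)\,A^{-k}\|a\|_{C^{k+1}} .$$

**PROOF** Let $U$ be the closed real ball of radius 2, and put

$$\Omega=\{\|z\|\le3:\ \operatorname{Im}P(z)\ge A\|\operatorname{Im}z\|\},$$

$$\Omega_0=\{z\in\Omega:\ \|\operatorname{Re}z\|\ge1\ \text{ or }\ \operatorname{Im}P(z)\ge A\}.$$

Move $U$ with unit speed along the gradient of $\operatorname{Im}P$. This gradient has norm $\|\nabla P\|$. At time $t\le1$ we therefore have $\operatorname{Im}P\ge At$ and $\|\operatorname{Im}z\|\le t$. So $U$ stays in $\Omega$, its boundary stays in $\Omega_0$, and at time 1 all of $U$ lies in $\Omega_0$.

Hence $U$ is zero in $H_m(\Omega,\Omega_0)$. After triangulation, $U=\partial\Gamma+\Gamma_0$, where $\Gamma$ and $\Gamma_0$ are semialgebraic chains in $\Omega$ and $\Omega_0$.

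The triple $(\Omega,\Omega_0,U)$ depends semialgebraically on $(P,A)$. Choose the chains in one fibre over each piece of the partition in (A), and transport them by the trivialization. Their volumes, counted with multiplicity, are then bounded independently of $(P,A)$.

Extend $a$ by

$$\tilde a(y+i\eta)=\sum_{|\beta|\le k}\partial^\beta a(y)\,(i\eta)^\beta/\beta! .$$

This function vanishes for $\|y\|\ge1$, and $|\bar\partial\tilde a|\le C\|\eta\|^k\|a\|_{C^{k+1}}$. By Stokes' formula,

$$\int_Ue^{iP}a\,dy=\int_\Gamma e^{iP}\,\bar\partial\tilde a\wedge dz+\int_{\Gamma_0}e^{iP}\tilde a\,dz .$$

On $\Gamma$ we have $|e^{iP}|\,\|\eta\|^k\le e^{-A\|\eta\|}\|\eta\|^k\le CA^{-k}$. On $\Gamma_0$, either $\tilde a=0$ or $|e^{iP}|\le e^{-A}$. □

We return to the theorem. First we show that

$$s_d\ge\frac{m-\kappa(m-d)}{D},\qquad 0\le d\le m .\tag{7}$$

This is immediate if $\kappa=m$ or $d=0$. For $d\ge2$ put $u=D_d$ and $u'=u\big(1+\frac{u+d}{d(d-1)}\big)$. Then

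$$\frac{G_{d-1}(u')}{G_{d-1}(u)}\ge1+\frac{(d-1)(u'-u)}{u+d}=1+\frac ud\ge\frac{G_d(u)}{G_{d-1}(u)} .$$

So $D_{d-1}\le u'$, which gives $s_{d-1}\ge(1-2/d)s_d-1/d$. Equivalently, $s_{d-1}+\frac12\ge(1-\frac2d)(s_d+\frac12)$. Iterating, for $d\ge1$,

$$s_d+\tfrac12\ge\frac{d(d-1)}{m(m-1)}\big(s_m+\tfrac12\big)\ge\Big(1-\frac{2(m-d)}m\Big)\big(s_m+\tfrac12\big).$$

This is (7) with $\kappa=2+D/m$.

Fix $r<r'<m/(D+\kappa)$. The small number $\epsilon$ and the large number $N$ will depend only on $m,n,r'$. Let $P_{x,y}$ be the Taylor polynomial of degree $N$ of $f(x,y+\cdot)$, and put

$$\mathcal G(N,\epsilon)=\{f:\ P_{x,y}\notin Z\ \text{ for all }x,y\}.$$

Since $Z$ is closed and has codimension greater than $n+m$, Thom's transversality theorem shows that this set is open and dense. The Taylor polynomial of $f+Q$ is a submersion as a function of $(x,y,Q)$. Hence the set also contains $f+Q$ for almost every $Q$.

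Let $f\in\mathcal G(N,\epsilon)$, let $a$ be admissible, and let $x$ range over a compact set. Take a Schwartz function $\psi$ whose Fourier transform is supported in $1/2\le|\xi|\le2$, and put

$$h_\lambda[a](x,t)=\int\lambda\,\psi\big(\lambda(t-f(x,y))\big)\,a(x,y)\,dy .$$

We claim that, for large $\lambda$,

$$\|h_\lambda[a](x,\cdot)\|_{L^1}\le C\lambda^{-r'} .\tag{8}$$

Put

$$\rho=\lambda^{-\kappa/(D+\kappa)},\qquad \tau=\lambda^{\epsilon-D/(D+\kappa)},\qquad\delta=\lambda^{-1/(N+1)} .$$

Then $\lambda\rho\tau=\lambda^\epsilon$, and we may assume that $\tau\to0$ and $\rho\le\delta$.

Split $a$ by a partition of unity at scale $\rho$ into pieces $a_1$, each supported in a ball of radius $\rho$ with centre $y_1$. Assign each piece to one of $O(\delta^{-m})$ points $y_0$ with $\|y_1-y_0\|\le\delta$, and write $P=P_{x,y_0}$. Call the piece *regular* if $\|\nabla P\|>\tau$ on the complex ball of radius $3\rho$ about $y_1-y_0$.

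Consider a regular piece and $\lambda/2\le|\xi|\le2\lambda$. Rescale its ball to unit size. Since $\lambda\delta^{N+1}=1$, the function $\xi\,(f-P(\cdot-y_0))$ then has bounded derivatives of every order, and its exponential can be included in the amplitude. Lemma 5 with $A=\lambda^\epsilon/2$ shows that $\int e^{-i\xi f}a_1\,dy$ decreases faster than any power of $\lambda$.

By Fourier inversion, the same holds for $\sup_t|h_\lambda[a_1]|$. Outside a fixed bounded interval of $t$, the function $h_\lambda[a_1]$ decreases rapidly in both $t$ and $\lambda$. So the regular pieces together contribute $O(\lambda^{-r'})$ to (8).

The other pieces contribute at most a constant times the measure of the union of their supports. The supports assigned to $y_0$ lie within distance $4\rho$ of $y_0+E(P,\tau)$. By Lemmas 4 and 3, the total measure is at most

$$C\lambda^{m/(N+1)}\sum_{d=0}^m\rho^{m-d}\tau^{(1-\epsilon)(s_d-\epsilon)} .$$

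As $\epsilon\to0$ and $N\to\infty$, the exponent of $1/\lambda$ in the $d$-th term tends to

$$\frac{\kappa(m-d)+Ds_d}{D+\kappa}.$$

By (7) this is at least $m/(D+\kappa)>r'$. This proves (8).

The Littlewood–Paley decomposition and (8) show that the image of the measure $a\,dy$ under $f(x,\cdot)$ has a density $h[a](x,t)$. This density is a smooth low frequency term plus the sum of $h_\lambda[a]$ over dyadic $\lambda$.

An $x$-derivative of order $l$ of $h_\lambda[p]$ is a finite sum of expressions of the same type, multiplied by powers $\lambda^j$ with $j\le l$. Its $L^1$ norm is therefore $O(\lambda^{l-r'})$. Interpolating between integers $l$ and summing, we see that $x\mapsto h[p](x,\cdot)$ is a $C^r$ map into $L^1(R)$. Since $F(x)=\int_Bh[p](x,t)\,dt$, the theorem follows. □

Estimate (8) also gives $\int e^{i\lambda f}p\,dy=O(\lambda^{-r})$, locally uniformly in $x$.

## 3. THE ORDER OF SMOOTHNESS: UPPER BOUND

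The obstruction is a critical point of multiplicity $k$, and the argument is the usual scaling one. Taking $k=\lfloor D\rfloor$ below completes the proof of (3).

**THEOREM 2** *Let $k\ge2$ be an integer with $G_m(k)\le M$. Then for every $f$ in a nonempty open set there are a half-line $B$ and an admissible density $p(y)$ such that $F\notin C^r$ for all $r>m/k$.*

**PROOF** Let $\mathcal A$ consist of the multi-indices $a$ with $1\le|a|\le k-1$, other than the $m$ indices $(k-1)e_i$. It has $G_m(k)-m-1\le n$ elements. Assign to them distinct coordinates $x_a$ of $x$, and put

$$f_0(x,y)=x_1+\sum_{i=1}^my_i^k+\sum_{a\in\mathcal A}x_ay^a .\tag{9}$$

The $y$-derivatives of $f_0$ of orders $1,\dots,k-1$ vanish at the origin. As functions of $((x_a),y)$ they form a local diffeomorphism. So for every $f$ close to $f_0$, the corresponding derivatives vanish at some point $(x^*,y^*)$ near the origin.

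Put $t^*=f(x^*,y^*)$ and $B=(-\infty,t^*]$. Since $f_{x_1}$ is close to 1, the equation $f(x^*-g(y)e_1,y)=t^*$ defines a smooth function $g$ near $y^*$. It satisfies

$$g(y^*+v)=H(v)+O(\|v\|^{k+1}),$$

where $H$ is a form of degree $k$ close to $\sum v_i^k$.

Take a density $p$ with small support and $p(y^*)>0$. For small $s$, the function $F(x^*-se_1)$ coincides with the distribution function $\Phi(s)$ of $g$ under $p$. Outside a smaller interval, $\Phi$ is locally constant.

Substitute $v=\lambda^{-1/k}z$ in $\int e^{i\lambda g}p\,dy$. The gradient of the new phase has norm at least $c\|z\|^{k-1}$. Integration by parts shows that the shell $\|z\|\approx2^\nu$ contributes $O(2^{-\nu})$ to the rescaled integral, uniformly in $\lambda$. The same estimate holds for the limiting phase, uniformly in $H$. Consequently

$$\lambda^{m/k}\int e^{i\lambda g}p\,dy\to p(y^*)J(H),$$

where the oscillatory integral $J(H)=\int e^{iH}dz$ is continuous in $H$. At $H=\sum v_i^k$ it equals $(\int e^{iu^k}du)^m\ne0$. So $J(H)\ne0$ for $f$ close to $f_0$.

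Let $\Psi(u)=\int\chi(\xi)e^{i\xi u}d\xi$, where $\chi\ge0$ is smooth, nonzero and supported in $[1,2]$. Then $\int\Psi(\lambda g)p\,dy$ is asymptotic to a nonzero multiple of $\lambda^{-m/k}$. It also equals $-\int\lambda\Psi'(\lambda s)\Phi(s)\,ds$. All moments of $\Psi'$ vanish, so this is $O(\lambda^{-r})$ if $\Phi\in C^r$. Hence $r\le m/k$. □

## 4. THE GRADIENT FORMULA IN THE PRESENCE OF CRITICAL POINTS

We set $W=0$ where $f_y=0$.

**THEOREM 3** *Let $m\ge2$ and $q\ge1$.*

1. *Suppose that $M<G_{m-1}\big(\frac{m-1}{2q-1}\big)$. Then for generic $f$, all admissible $p$ and all Borel $B$, the function $F$ is continuously differentiable and (2) holds. The $L^q$ norm of $W(x,\cdot)$ is locally bounded in $x$.*
2. *Suppose that $n\ge G_{m-1}(k)-m$ for an integer $k\ge\max\{3,\,1+\frac{m-1}{2q-1}\}$. Then for every $f$ in a nonempty open set, $W(x,\cdot)\notin L^q$ for some $x$ and some admissible density.*

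**PROOF** The hypothesis of part 1 says that $s_{m-1}>2q-1$. Choose $\gamma$ strictly between these numbers. Let $f\in\mathcal G(N,\epsilon)$, with $N$ large and $\epsilon$ small. Let $E_\tau$ be the set of $y$ in a fixed ball with $\|f_y(x,y)\|\le\tau$. We claim that, locally uniformly in $x$,

$$|E_\tau|\le C\tau^\gamma,\qquad\int_{E_\tau}\|f_{yy}\|\,dy\le C\tau^{1+\gamma}.\tag{10}$$

Cover the ball by $O(\delta^{-m})$ cubes of side $\delta=\tau^{1/N}$. On one cube, the first and second derivatives of $f$ differ from those of its Taylor polynomial $P$ by $O(\tau)$ and $O(\tau/\delta)$ respectively. The part of $E_\tau$ in the cube thus lies in the part $E'$ of the cube where $\|\nabla P\|\le C\tau$.

Let $\pi_i$ be the projection along the $i$-th axis. Lemma 4, inequality (5) and Lemma 2 give

$$|\pi_iE'|\le C\tau^{(1-\epsilon)(s_{m-1}-\epsilon)} .$$

On a line parallel to this axis, $\partial_jP$ has at most $N$ intervals of monotonicity. Therefore $\int_{E'}|\partial_i\partial_jP|\,dy\le C\tau|\pi_iE'|$. Also $|E'|\le\delta|\pi_iE'|$. Summing over the cubes proves (10).

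Put $\Theta=\|f_y\|^{-1}+\|f_{yy}\|\,\|f_y\|^{-2}$. Then

$$\|W\|\le C\big(|p|+\|p_x\|+\|p_y\|\big)(1+\Theta).\tag{11}$$

By (10), the integral of $\Theta^q$ over $E_\tau\setminus E_{\tau/2}$ is $O(\tau^{\gamma-q}+\tau^{1+\gamma-2q})$. Both exponents are positive. Hence $\int_{E_\tau}\Theta^q\,dy\to0$ as $\tau\to0$, locally uniformly in $x$. This gives the $L^q$ bound.

Now let $\phi\in C^1(R)$. We have

$$\nabla_x\int\phi(f)p\,dy=\int\big(\phi(f)p_x+\phi'(f)f_xp\big)dy .$$

In the last term insert a smooth function of $\|f_y\|^2/\tau^2$ that vanishes on $E_\tau$ and equals 1 outside $E_{2\tau}$. Write $\phi'(f)=\|f_y\|^{-2}\langle f_y,\nabla_y\phi(f)\rangle$ and integrate by parts. The errors caused by the cutoff are at most

$$C|E_{2\tau}|+C\tau^{-2}\int_{E_{2\tau}}\|f_{yy}\|\,dy+C\int_{E_{2\tau}}\|W\|\,dy .$$

This tends to zero, since $\gamma>1$. Thus

$$\nabla_x\int\phi(f)p\,dy=\int\phi(f)W\,dy .\tag{12}$$

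After integration along segments in $x$, (12) extends to bounded Borel $\phi$ by the monotone class theorem. It remains to show that its right side is continuous in $x$.

For continuous $\phi$ this follows from uniform integrability. For bounded Borel $\phi$, the contribution of $E_\tau$ is uniformly small. Outside $E_\tau$, the weight $W$ is bounded and the image of Lebesgue measure under $f(x,\cdot)$ has a bounded density, locally uniformly in $x$. Approximating $\phi$ in $L^1_{loc}$ by uniformly bounded continuous functions now gives continuity. The choice $\phi=1_B$ proves part 1.

For part 2, write $y=(y',y_m)$. Add $y_m^2$ to the function (9) built on the $m-1$ variables $y'$. For a nearby $f$, solve $f_{y_m}=0$ for $y_m=\beta(x,y')$, and apply the first step of the proof of Theorem 2 to $f(x,y',\beta)$. At some $x^*$, after a shift of $y'$, we obtain

$$f(x^*,y)=t^*+b(y)u^2+g(y'),\qquad u=y_m-\beta(x^*,y'),$$

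where $b$ is close to 1 and $g$ vanishes to order $k$ at $0$.

Consider the region $\|y'\|^{k-1}\le\eta u$, $0<u\le\eta$, with $\eta$ small. There $f_y=2bu\nabla u+O(\eta u)$, and $f_{yy}$ is close to $2b\,\nabla u\nabla u^T$. With $\nu=f_y/\|f_y\|$,

$$\operatorname{div}_y\big(\|f_y\|^{-2}f_y\big)=\|f_y\|^{-2}\big(\operatorname{tr}f_{yy}-2\langle f_{yy}\nu,\nu\rangle\big)\le-cu^{-2}.$$

Take $p$ constant and positive near the critical point. Since $f_{x_1}$ is close to 1 and the remaining terms of $W$ are $O(1/u)$, we get $\|W\|\ge cu^{-2}$ in the region. Hence

$$\int\|W\|^q\,dy\ge c\int_0^\eta u^{\frac{m-1}{k-1}-2q}\,du=\infty .\qquad□$$

For $q=1$ and $m\ge3$, formula (2) thus holds generically when $n<\binom{2m-3}{m-1}-m-1$. Its weight fails to be integrable, for an open set of $f$, when $n\ge2\binom{2m-3}{m-1}-m$.

## 5. THE CASE OF UNBOUNDED SUPPORT

The following extension covers polynomial constraints with Gaussian densities.

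**THEOREM 4** *Let:*

1. *$f$ be a polynomial in the set $\mathcal G(N,\epsilon)$ used for Theorem 1, or for part 1 of Theorem 3;*
2. *$p$ be smooth, with all its derivatives (including $p$ itself) decreasing faster than any power of $\|y\|$, locally uniformly in $x$.*

*Then the corresponding conclusions about $F$ and $W$ remain valid.*

**PROOF** Let $x$ range over a closed ball, and let $\|y\|\le\ell$. The least distance from the points $(P_{x,y},0)$ to $\operatorname{cl}\mathcal B$ is a positive semialgebraic function of $\ell$. It is therefore at least $\ell^{-C}$ for large $\ell$, and the covering of Lemma 4 exists for $\tau<\ell^{-C}$. For larger $\tau$, the trivial estimates lose only a fixed power of $\ell$.

The constants in Lemmas 2, 3 and 5 do not depend on $P$. The other constants depend polynomially on finitely many derivatives of $f$. Hence (8) and (10) hold on unit cubes at distance $\ell$ from the origin, with constants polynomial in $\ell$. In (8) the constant is also proportional to a fixed $C^k$ norm of the amplitude.

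Split $p$ by a partition of unity at unit scale and sum. The rapid decrease of $p$ gives convergence in the required norms. □

## 6. ON THE VARIANCE OF STOCHASTIC QUASI-GRADIENTS

Let $p(x,\cdot)$ be an admissible probability density. A *volume formula with bounded variance* is a function $\xi(x,y)$, independent of $B$, such that

$$F_x(x)=\int_{f(x,y)\in B}\xi\,p\,dy\quad\text{for all Borel }B,$$

and such that $\int\|\xi\|^2p\,dy$ is locally bounded in $x$. If $y$ is sampled from $p(x,\cdot)$, then $\xi\,1_B(f)$ is a stochastic quasi-gradient with the moment bound used in standard convergence theorems.

Formula (2) corresponds to $\xi=W/p$. Since $p$ is smooth and nonnegative, $\|p_x\|^2+\|p_y\|^2\le Cp$ locally. By (11), the variance is bounded whenever $\Theta$ is bounded in $L^2$. Theorem 3 with $q=2$ therefore gives the last row of the table in Section 1. For example, with $m=30$ formula (2) generically has bounded variance for all $n\le3\cdot10^7$.

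A different weight works over an exponentially larger range of $n$.

**THEOREM 5**

1. *If $m/(D+\kappa)>2$, then for generic $f$ and every admissible density there is a volume formula with bounded variance.*
2. *If $G_m(k)\le M$ for an even integer $k>m/2$, then for every $f$ in a nonempty open set there is an admissible density for which no such formula exists.*

**PROOF** In part 1, estimate (8) holds with $r'>2$. Bernstein's inequality gives

$$\|\partial_t^2h_\lambda[a]\|_{L^q}\le C\lambda^{3-1/q-r'} .$$

So $\partial_t^2h[a]$ is bounded in $L^q$ for some $q>1$, locally uniformly in $x$.

Let $a\ge0$ and $h=h[a]$. Let $h^*$ be the uncentred Hardy–Littlewood maximal function of $\partial_t^2h$. For all real $v$,

$$0\le h(t+v)\le h(t)+v\,\partial_th(t)+v^2h^*(t).$$

Hence $(\partial_th)^2\le4hh^*$; compare [13]. The function $h$ has bounded support and $h^*\in L^q$. Therefore $\int(\partial_th)^2/h\,dt$ is locally bounded in $x$.

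For a constant $A>\sup|f_{x_j}|$, the supremum being taken over the relevant compact set, write

$$\partial_{x_j}h[p]=h[p_{x_j}]-\partial_th[(f_{x_j}+A)p]+A\,\partial_th[p].$$

We have $0\le h[(f_{x_j}+A)p]\le2A\,h[p]$. By the Cauchy–Schwarz inequality, $h[p_{x_j}]^2\le h[p]\,h[p_{x_j}^2/p]$. Thus $\nabla_xh[p]$ vanishes almost everywhere on $\{h[p]=0\}$, and $\int\|\nabla_xh[p]\|^2/h[p]\,dt$ is locally bounded. The required weight is

$$\xi(x,y)=\frac{\nabla_xh[p]}{h[p]}\big(x,f(x,y)\big).$$

For part 2, take $f$, $B$, $p$ and $\Phi$ from the proof of Theorem 2. Since $k$ is even, $H$ is positive definite. So $\Phi(0)=0$, and $\Phi(s)\ge cs^{m/k}$ for small $s>0$. A formula with bounded variance would give $|\Phi'|\le C\sqrt\Phi$ by the Cauchy–Schwarz inequality, and then $\Phi(s)\le Cs^2$. This is impossible, because $m/k<2$. □

The weight in part 1 involves the density of $f(x,y)$, so that part is an existence statement. We do not know whether a weight computed from finitely many derivatives of $f$ and $p$ at the sampled point can reach the same threshold.
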